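\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mainrestated}{Theorem~\ref{thm:main}}
\newtheorem*{countrestated}{Theorem~\ref{thm:count}}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\title{Contrastive learning, normalized landmarks, and optimal rates under multi-view redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contrastive model can be turned into a representation by scoring each input against $m$ random landmarks. Tosh, Krishnamurthy, and Hsu proved that when two views are redundant for a label, a linear function of these scores is nearly Bayes optimal, up to an additive error of order $1/m$. We show that this rate is unimprovable for the raw scores, and that a softmax of the same scores overcomes it. The new bound needs no moment assumption on the density ratio, and it is matched by a lower bound for arbitrary functions of the scores. When the density ratio is at most $G$, we also determine how many landmarks are needed to come within $\eta$ of a constant multiple of the redundancy error with probability $1-\delta$. The answer is $\Theta(G\log(1/\eta)+\min\{G,1/\eta\}\log(1/\delta))$, where the earlier bound was $O(G\log(1/\delta)/\eta)$.
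\end{abstract}

\section{Introduction}

Contrastive learning trains a model to recognize whether two views belong to the same data point. The task uses no labels, yet the features it produces often support accurate linear prediction. \citet{TKH21} explained this through \emph{multi-view redundancy}, a condition used earlier by \citet{KF07} to study canonical correlation analysis. The condition says that either view alone predicts the label almost as well as the pair does.

The representation in their main theorem records the scores of an input against $m$ unlabeled \emph{landmarks}. A linear predictor then acts as a Monte Carlo average over the landmarks, and its error is a variance divided by $m$. This variance may be infinite, and it can be large even when the views are perfectly redundant.

In this work, we make redundancy control the sampling error as well. If the views are redundant, the landmarks that score highly against an input nearly agree about its label. The Monte Carlo average then fluctuates mainly because the \emph{total} score fluctuates. Dividing by the total removes this effect. What remains is the chance that no landmark resembles the input, and that chance can be exponentially small.

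\subsection{Overview of results}

Let $X$ and $Z$ be the views, and let $Y\in[-1,1]$ be the label. For a predictor $F$ and for $W\in\{X,Z\}$, put
\[
\Err(F):=\EE\big[(F(X)-\EE[Y\mid X,Z])^2\big],\qquad
\veps_W:=\EE\big[(\EE[Y\mid W]-\EE[Y\mid X,Z])^2\big].
\]
Solving the contrastive problem gives the density ratio $g=p_{X,Z}/(p_Xp_Z)$. Given i.i.d.\ landmarks $Z_1,\dots,Z_m\sim p_Z$, the raw embedding is $\varphi^\star(x):=(g(x,Z_i))_{i=1}^m$. \citet{TKH21} proved that with probability $1-\delta$,
\begin{equation}\label{eq:old}
\min_w\Err(w^\top\varphi^\star)\le
\left(\sqrt{\veps_X}+\sqrt{\veps_Z}+\sqrt{\frac{2V}{\lfloor m/\log_2(1/\delta)\rfloor}}\right)^2 .
\end{equation}
Here $V:=\var(b(Z_1)g(X,Z_1))$, where $b(z):=\EE[Y\mid Z=z]$ and $X$ is independent of $Z_1$.

Our main result keeps the contrastive model, the landmarks and the dimension. It replaces $\varphi^\star(x)$ by the vector $\pi(x)$ obtained by scaling its coordinates to sum to one. Write $\Gamma:=g(X,Z)$ for the score of a true pair. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

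\begin{mainrestated}[Simplified]
For every distribution and every $m\ge2$, the weights $w_i=b(Z_i)$ satisfy
\[
\EE\Err(w^\top\pi)\le C\big(\veps_X+\veps_Z+\tau_m\big),\qquad
\tau_m:=\EE\big[(1-1/\Gamma)_+^m\big].
\]
If $g\le G$ and $m\ge G$, then
\begin{equation}\label{eq:bounded}
\EE\Err(w^\top\pi)\le\big(1+C\sqrt{G/m}\big)(\veps_X+\veps_Z)+Ce^{-m/(2G)}.
\end{equation}
\end{mainrestated}

Section~\ref{sec:normalized} gives the full statement, including a high-probability bound. It also shows that $\tau_m$ is the right quantity. For a wide range of prescribed laws of $\Gamma$, there is a distribution on which every function of the $m$ scores has error at least $\veps_X+\veps_Z+\tau_{3m}/9$.

For the raw embedding itself, we improve the product $V\log(1/\delta)$ in \eqref{eq:old} to the sum $V+\log(1/\delta)$. Its rate in $m$ cannot be improved: there are perfectly redundant distributions on which $\varphi^\star$ has error $\Omega(G/(G+m))$, while $\pi$ has expected error $O(e^{-m/G})$.

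In Section~\ref{sec:count}, we treat accuracy and confidence together. A second normalization, which allows the linear predictor to discard a few misleading landmarks, leads to the optimal landmark count in all three parameters.

\begin{countrestated}[Simplified]
Over distributions with $g\le G$, the number of landmarks necessary and sufficient for linear prediction with error $O(\veps_X+\veps_Z)+\eta$, with probability $1-\delta$, is
\[
\Theta\big(G\log(1/\eta)+\min\{G,1/\eta\}\log(1/\delta)\big).
\]
\end{countrestated}

We further show that one draw of $O(G\log(1/\eta)\log(G/\delta))$ landmarks serves all labels simultaneously. Finally, Section~\ref{sec:error} considers imperfectly trained models. There the coefficient of the excess contrastive loss is $O(G)$, compared with $O(G^4)$ in \citet{TKH21}.

\subsection{Related work}

Contrastive landmark embeddings were introduced for topic models by \citet{TKH20}, and \eqref{eq:old} is the closest earlier result to ours. Among later works, \citet{OLCM25} analyze a zero-shot classifier that normalizes averages of exponentiated scores over $M$ samples per class. They assume conditional independence and two-sided bounds on the density ratio, and their sampling error is of order $\log(1/\delta)/M$. \citet{LM25} give guarantees for nonlinear functions of approximately sufficient encoders. We know of no earlier landmark guarantee under general redundancy whose additive term decays faster than $1/m$.

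Another line of work uses the leading eigenfunctions of the positive-pair operator as features \citep{HWGM21}. \citet{JEM23} show that these are minimax optimal, among representations of a given dimension, for approximately view-invariant targets. They can have far smaller dimension than a landmark embedding, but they are defined by a spectral problem involving the whole distribution. Our upper and lower bounds concern what can be obtained from $m$ evaluations of a given contrastive model per input. Faster rates for unnormalized random features are available under eigenvalue decay \citep{Bach17}, which we do not assume.

Normalized similarities to anchor points are familiar features \citep{LHC10}, and our predictor is a self-normalized importance sampling estimate. \citet{APSS17} bound the error of such estimates using second moments. \citet{CD18} identify the exponential of the relative entropy as the critical sample size, which is the phenomenon behind our Gaussian example. Tails of the density ratio also govern approximate sampling and partition function estimation \citep{BP23,BS26}. For our purposes we need a bound whose main term vanishes with the variance of the integrand and whose remainder is $\tau_m$; this is Lemma~\ref{lem:snis}. The additive dependence on $\log(1/\delta)$ parallels sub-Gaussian mean estimation \citep{LM19}. The construction in Section~\ref{sec:coded} shares an idea with gradient coding \citep{TLDK17}, where a sum is recovered after a few terms are erased.

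\section{Contrastive learning and redundancy}

\subsection{Data distribution and notation}

We assume that $p_{X,Z}$ has a density $g$ with respect to $p_X\otimes p_Z$. Let $\tilde Z\sim p_Z$ be independent of $(X,Z,Y)$. The logistic contrastive loss
\[
L(f):=\tfrac12\EE\log\big(1+e^{-f(X,Z)}\big)+\tfrac12\EE\log\big(1+e^{f(X,\tilde Z)}\big)
\]
is minimized by $f^\star=\log g$, with the value $-\infty$ allowed. The function $g(x,\cdot)$ is the density of $Z$ given $X=x$ with respect to $p_Z$, and symmetrically for $g(\cdot,z)$. In particular,
\[
\EE\log\Gamma=I(X;Z),\qquad \EE\Gamma=\EE[g(X,\tilde Z)^2].
\]
Unless stated otherwise, $|Y|\le1$, so that $V\le\EE\Gamma$. For functions of $x$, the symbols $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(p_X)$. The error $\Err$ is computed with the landmarks held fixed, and $\EE\Err$ averages over them.

\subsection{Redundancy}

Along with $b(z)=\EE[Y\mid Z=z]$, define
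\[
a(x):=\EE[Y\mid X=x],\qquad \mu(x):=\EE[b(Z)\mid X=x],\qquad
\veps_\mu:=(\sqrt{\veps_X}+\sqrt{\veps_Z})^2 .
\]
Note that $\veps_\mu\le2(\veps_X+\veps_Z)$. We use three elementary facts, the second of which is from \citet{TKH21}. All proofs appear in Appendix~\ref{app}.

\begin{lemma}\label{lem:basic}
For every square-integrable label $Y$ and predictor $F$:
\begin{itemize}
\item[(a)] $\Err(F)=\veps_X+\|F-a\|^2$;
\item[(b)] $\|\mu-a\|^2\le\veps_Z$;
\item[(c)] $\EE[(b(Z)-\mu(X))^2]\le\Delta\le\veps_\mu$, where $\Delta:=\EE[(b(Z)-a(X))^2]$.
\end{itemize}
\end{lemma}

Parts (a) and (b) say that $\mu$ is a good predictor. Part (c) says that the quantity being averaged in $\mu(x)$ is nearly constant given $x$. Normalization exploits this last property.

\section{Normalized landmark representations}\label{sec:normalized}

Define
\[
S(x):=\sum_{i=1}^m g(x,Z_i),\qquad \pi_i(x):=\frac{g(x,Z_i)}{S(x)},
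\]
with $\pi(x):=0$ when $S(x)=0$. Thus $\pi(x)$ is the softmax of $(f^\star(x,Z_i))_{i=1}^m$. It uses no labels and has no tuning parameters.

For intuition, suppose $\veps_X=\veps_Z=0$. Then $b(z)=a(x)$ for almost all pairs with $g(x,z)>0$. The raw average $\frac1m\sum_i b(Z_i)g(x,Z_i)$ equals $a(x)S(x)/m$, so it is accurate only when $S(x)$ is close to its mean. The normalized average equals $a(x)$ as soon as one score is positive.

\subsection{Normalized embedding error}

In general, the error depends on two quantities:
\[
\tau_s:=\EE\big[(1-1/\Gamma)_+^s\big]\quad(s\ge1),\qquad
v_m:=\EE\big[(b(Z)-\mu(X))^2\min\{1,\Gamma/m\}\big].
\]
The first measures how often the landmarks miss an input. The second measures how much the relevant landmarks disagree.

\begin{lemma}\label{lem:snis}
If $m\ge2$ and $w_i=b(Z_i)$, then $\EE\|w^\top\pi-\mu\|^2\le448\,v_m+9\,\tau_m$.
\end{lemma}

We have not optimized constants. Adding a concentration argument gives the main theorem.

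\begin{theorem}\label{thm:main}
Let $m\ge2$ and $w_i=b(Z_i)$. Then
\[
\EE\Err(w^\top\pi)\le\veps_X+\Big(\sqrt{\veps_Z}+C\sqrt{v_m+\tau_m}\Big)^2 .
\]
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Err(w^\top\pi)\le\veps_X+\left(\sqrt{\veps_Z}+C\sqrt{v_m+\tau_{m/2}+\frac{\log(2/\delta)}m}\right)^2 .
\]
\end{theorem}

The theorem can be read at three levels of generality.
\begin{itemize}
\item For every distribution, $v_m\le\veps_\mu$, and both $v_m$ and $\tau_m$ tend to zero by dominated convergence. The bounds therefore converge to $\veps_X+\veps_Z$, even when $V=\infty$.
\item If $\EE\Gamma<\infty$, then $v_m\le4\EE\Gamma/m$ and $\tau_s\le\EE e^{-s/\Gamma}\le\EE\Gamma/s$. The sampling term is then $O((\EE\Gamma+\log(1/\delta))/m)$.
\item If $g\le G$, then $v_m\le G\veps_\mu/m$ and $\tau_m\le e^{-m/G}$. Applying $(y+y')^2\le(1+\lambda)y^2+(1+1/\lambda)y'^2$ with $\lambda=\sqrt{G/m}$ gives \eqref{eq:bounded}.
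\end{itemize}

\subsection{Raw embedding error}

The concentration argument also sharpens \eqref{eq:old} with no change to its embedding or its variance parameter.

\begin{theorem}\label{thm:raw}
If $V<\infty$, then with probability at least $1-\delta$ there is a $w\in[-1/m,1/m]^m$ with
\[
\Err(w^\top\varphi^\star)\le\veps_X+\left(\sqrt{\veps_Z+\frac Vm}+2\sqrt{\frac{\log(1/\delta)}m}\right)^2 .
\]
\end{theorem}

\subsection{Lower bounds}

Call $F$ a \emph{landmark predictor} if $F(x)$ depends on $x$ only through $\varphi^\star(x)$. It may be nonlinear, and it may be chosen with full knowledge of the landmarks and the distribution.

\begin{theorem}\label{thm:lower}
Fix $m\ge1$, numbers $e_X,e_Z\in[0,1/9]$, and a law $\nu$ supported on finitely many rationals in $[4,\infty)$. There is a distribution with $|Y|\le1$, $\veps_X=e_X$, $\veps_Z=e_Z$ and $\Gamma\sim\nu$ such that the following hold for every choice of $m$ landmarks.
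\begin{itemize}
\item[(a)] Every landmark predictor has $\Err(F)\ge\veps_X+\veps_Z+\tau_{3m}/9$.
\item[(b)] If $\nu$ is the point mass at $G$, then every affine function $F$ of $\varphi^\star$ has
\[
\Err(F)\ge\veps_X+\veps_Z+\frac19\cdot\frac{G}{G+5m}.
\]
\end{itemize}
\end{theorem}

By part (a), the limit $\veps_X+\veps_Z$ in Theorem~\ref{thm:main} is exact in the worst case. For each such law of $\Gamma$, the expected error of $\pi$ is also minimax optimal among landmark predictors, up to a constant factor in the error and a factor of three in $m$. Part (b) shows that no choice of weights or landmarks gives \eqref{eq:bounded} for the raw embedding.

\subsection{Examples}

We return to the two models considered by \citet{TKH21}.

\paragraph{Topic model.}
There are $K$ topics with disjoint vocabularies, and the topic proportions $\Theta$ have a symmetric Dirichlet law. The views are two words drawn independently given $\Theta$. For words from topics $k$ and $k'$, we have $g=K^2\EE[\Theta_k\Theta_{k'}]\le K$. So \eqref{eq:bounded} holds with $G=K$ for every Dirichlet parameter, and its additive term is $O(e^{-m/(2K)})$.

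\paragraph{Gaussian model.}
Let $H\sim\mathcal N(0,\sigma^2I_d)$, and let $X$ and $Z$ be independent $\mathcal N(H,I_d)$ vectors given $H$. With $\kappa=(1+\sigma^2)^2/(1+2\sigma^2)$, the mutual information is $I=\frac d2\log\kappa$, and $\EE\Gamma=\kappa^d=e^{2I}$. Fix $\sigma>0$ and let $d\to\infty$. If $|b|$ is bounded away from zero, the sampling term in \eqref{eq:old} is small only when $m\gg e^{2I}$. On the other hand, $(\log\Gamma)/I\to1$ in probability by the law of large numbers. Hence $v_m+\tau_{m/2}\to0$ once $m\ge e^{(1+\gamma)I}$ for a fixed $\gamma>0$. This is roughly the square root of the earlier requirement.

\section{Landmark complexity under a bounded density ratio}\label{sec:count}

Assume in this section that $g\le G$. An \emph{embedding rule} maps the score vector $\varphi^\star(x)$ and an independent random seed to $\RR^m$. It may depend on $G,\eta,\delta$, but not otherwise on the distribution. Let $m^\star(G,\eta,\delta)$ be the least $m$ for which some rule gives an embedding $\varphi$ with
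\[
\Pr\Big(\min_w\Err(w^\top\varphi)\le50(\veps_X+\veps_Z)+\eta\Big)\ge1-\delta
\]
for every distribution with $g\le G$ and $|Y|\le1$. The bound \eqref{eq:old} gives $m^\star=O(G\log(1/\delta)/\eta)$.

\subsection{A coded construction}\label{sec:coded}

The high-probability bound in Theorem~\ref{thm:main} contains a term of order $1/m$. One obstacle to removing it is that an unlucky draw may include a landmark that resembles inputs with different labels. Giving this landmark zero weight does not remove it from the denominator of the softmax. We therefore want features from which the constant function can still be recovered after a few coordinates are dropped.

Let $k:=\lceil\log(4/\delta)\rceil$, and draw independent standard Gaussian vectors $s_1,\dots,s_m\in\RR^{18k}$. With $e_1$ the first coordinate vector, define
\[
M(x):=\frac1m\sum_{i=1}^m g(x,Z_i)\,s_is_i^\top,\qquad
\varphi^{\rm code}_i(x):=\frac1m\,g(x,Z_i)\,s_i^\top M(x)^{-1}e_1
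\]
when $M(x)\succeq I/2$, and set $\varphi^{\rm code}(x):=0$ otherwise. In the first case,
\begin{equation}\label{eq:unity}
\sum_{i=1}^m(\theta^\top s_i)\,\varphi^{\rm code}_i(x)=1
\qquad\text{for every $\theta$ with $\theta_1=1$.}
\end{equation}
Once the label is specified, $\theta$ can be chosen orthogonal to the vectors $s_i$ of the most misleading landmarks.

\begin{lemma}\label{lem:code}
Let $\eta,\delta\in(0,1)$ and $m\ge144\,G\,(41k+\log(2/\eta))$. With probability at least $1-\delta$,
\[
\min_w\Err(w^\top\varphi^{\rm code})\le\veps_X+24\,\veps_\mu+\eta .
\]
\end{lemma}

The softmax is optimal when $\eta\ge1/G$, and the coded embedding is optimal when $\eta<1/G$.

\begin{theorem}\label{thm:count}
For $G\ge4$, $0<\eta\le1/100$ and $0<\delta\le1/2$,
\[
m^\star(G,\eta,\delta)=\Theta\big(G\log(1/\eta)+\min\{G,1/\eta\}\log(1/\delta)\big),
\]
with absolute implied constants. The lower bound holds for arbitrary landmark predictors, even when $\veps_X=\veps_Z=0$.
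\end{theorem}

\subsection{All labels at once}

So far, as in \eqref{eq:old}, the label has been fixed before the landmarks are drawn. This restriction can be removed. Split the landmarks into blocks of size $n$. Normalize the scores within each block, replacing them by zeros if their sum is below $n/2$, and let $\varphi^{\rm block}$ be the concatenation.

\begin{theorem}\label{thm:uniform}
Let $\eta,\delta\in(0,1)$, and use $\lceil16\log(2G/\delta)\rceil$ blocks of size $n=\lceil8G\log(8/\eta)\rceil$. With probability at least $1-\delta$, every square-integrable label $Y$ jointly distributed with $(X,Z)$ satisfies
\[
\min_w\Err(w^\top\varphi^{\rm block})\le\veps_X+16\,\veps_\mu+\eta\,\EE[Y^2].
\]
\end{theorem}

\citet{TKH21} also use blocks, selecting one that works for the given label. Our proof instead writes the target as a sum of pieces, each of which is approximated by a different block.

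\section{Error analysis}\label{sec:error}

Suppose now that training returns a model $f$ with excess loss $\veps_{\rm opt}:=L(f)-L(f^\star)$.

\begin{theorem}\label{thm:error}
Assume $g\le G$. Let $\hat\pi$ be the normalized embedding built from $\hat g:=\min\{e^f,G\}$, and let $w_i=b(Z_i)$. Then
\[
\EE\Err(w^\top\hat\pi)\le\veps_X+16\,\veps_\mu+160(1+G)\,\veps_{\rm opt}+4e^{-m/(32G)} .
\]
\end{theorem}

The exponential rate thus survives training error. The corresponding bound of \citet{TKH21} has coefficient $16(1+G)^4$ on $\veps_{\rm opt}$ and holds with high probability. Their block selection argument gives such a version here too: with $\lceil\log_2(1/\delta)\rceil$ separately normalized blocks of size $m$, the last three terms are doubled.

All of our bounds concern approximation error, and they leave aside the cost of estimating $w$ from labeled data. We also do not know whether the product of logarithms in Theorem~\ref{thm:uniform} can be replaced by a sum.

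\appendix
\section{Omitted proofs}\label{app}

We use three standard inequalities.
\begin{itemize}
\item[(F1)] \citep[Corollary~3]{BLM03}. Let $R$ be a bounded function of independent variables $Z_1,\dots,Z_m$, and let $R^{(i)}$ be its value when $Z_i$ is replaced by an independent copy $Z_i'$. If
\[
V_+(R):=\sum_i\EE\big[(R-R^{(i)})_+^2\mid Z_1,\dots,Z_m\big]\le v
\]
almost surely, then $\Pr(R>\EE R+s)\le e^{-s^2/(4v)}$ for all $s>0$.
\item[(F2)] (Matrix Chernoff bound; \citealp{Tropp12}.) If $B_j$ are independent symmetric $d\times d$ matrices with $0\preceq B_j\preceq I$ and $\sum_j\EE B_j\succeq\lambda I$, then $\Pr(\lambda_{\min}(\sum_jB_j)<\lambda/2)\le de^{-\lambda/8}$. We also use the scalar case $d=1$.
\item[(F3)] (Bernstein's inequality; \citealp[Section~2.8]{BLM13}.) If $W_1,\dots,W_m$ are i.i.d.\ and $\EE|W_1|^j\le j!\,vc^{j-2}/2$ for all integers $j\ge2$, then their average deviates from $\EE W_1$ by more than $s$ with probability at most $2\exp(-ms^2/(2v+2cs))$.
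\end{itemize}
We also note that $\ip u{g(\cdot,z)}=\EE[u(X)\mid Z=z]$. By Jensen's inequality,
\begin{equation}\label{eq:contract}
\EE\big[\ip u{g(\cdot,\tilde Z)}^2\big]\le\|u\|^2\qquad\text{for every }u\in L^2(p_X).
\end{equation}
Here the pairing denotes the integral against $p_X$, so no second moment of $g$ is needed.

\subsection{Proof of Lemma~\ref{lem:basic}}

Write $\bar Y=\EE[Y\mid X,Z]$. Part (a) holds because $\bar Y-a(X)$ is orthogonal to all functions of $X$. Part (b) follows from $\mu(X)-a(X)=\EE[b(Z)-\bar Y\mid X]$ and Jensen's inequality. In part (c), the first inequality holds because $\mu(X)$ is the best predictor of $b(Z)$ from $X$. The second is the triangle inequality through $\bar Y$. \qed

\subsection{Estimates for the total score}

In this subsection and the next, fix $x$ outside a null set. Write $g_i=g(x,Z_i)$ and $S_n=g_1+\dots+g_n$, so that $\EE g_i=1$. Let $\tau_s(x)$ and $v_m(x)$ be the versions of $\tau_s$ and $v_m$ conditioned on $X=x$. By continuity, there is a $t=t(x)\ge1/2$ with
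\[
\EE\min\{g_1,t\}=1/2 .
\]

\begin{lemma}\label{lem:total}
For integers $m\ge2$, $n\ge0$ and $k\ge1$:
\begin{itemize}
\item[(a)] $\EE(1-S_m/t)_+\le2\tau_m(x)$;
\item[(b)] $\EE(t+S_n)^{-k}\le 2^kk!/((n+1)\cdots(n+k))$;
\item[(c)] $\Pr(S_m<m/16)\le2\tau_{m/2}(x)+3/m$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\alpha_i=\min\{1,g_i/t\}$ and $q=\EE\alpha_i=1/(2t)$. Put
\[
p=\Pr(\Gamma>t\mid X=x)=\EE[g_1\ind\{g_1>t\}].
\]
The definition of $t$ reads $1-p+t\Pr(g_1>t)=1/2$. Hence $p\ge1/2$, and
\[
\EE[1/\Gamma\mid X=x,\ \Gamma>t]=\frac{\Pr(g_1>t)}p=\frac{p-1/2}{pt}\le q .
\]
For $s\ge1$, the function $y\mapsto(1-y)_+^s$ is convex and nonincreasing. Jensen's inequality gives
\begin{equation}\label{eq:q}
\tau_s(x)\ge p(1-q)^s\ge\tfrac12(1-q)^s .
\end{equation}

For (a), take expectations in $(1-S_m/t)_+\le(1-\sum_i\alpha_i)_+\le\prod_i(1-\alpha_i)$ and apply \eqref{eq:q}.

For (b), given $\alpha_1,\dots,\alpha_n$, draw independent Bernoulli variables with these means. Their sum $B$ has unconditional law $\operatorname{Bin}(n,q)$. By Jensen's inequality and the bound $B+j\le j(B+1)$,
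\[
t^k\,\EE(t+S_n)^{-k}\le\EE(1+B)^{-k}
\le\EE\frac{k!}{(B+1)\cdots(B+k)}
=\frac{k!\,\Pr(\operatorname{Bin}(n+k,q)\ge k)}{q^k(n+1)\cdots(n+k)} .
\]
The claim follows since $tq=1/2$.

For (c), the event implies $\sum_i\alpha_i<mq/8$. Convexity gives $\EE e^{-2\alpha_i}\le1-q(1-e^{-2})$, so the probability is at most
\[
\exp\big(mq/4-mq(1-e^{-2})\big)\le e^{-0.6mq}.
\]
If $q\le1/4$, then $e^{-1.2q}\le1-q$, and \eqref{eq:q} bounds this by $2\tau_{m/2}(x)$. Otherwise it is at most $e^{-0.15m}\le3/m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:snis}}

Let $h_i=b(Z_i)-\mu(x)$ and $N=\sum_ig_ih_i$. Then
\[
\EE[g_1h_1]=0,\qquad v_m(x)=\EE\big[g_1h_1^2\min\{1,g_1/m\}\big].
\]
The error $\rho=w^\top\pi(x)-\mu(x)$ satisfies $|\rho|\le2$ and $N=\rho S_m$, including when $S_m=0$. Put $y=S_m/t$. Since $(1+3y)/(1+y)^2\le9/8$,
\[
\rho^2-\frac{4N^2}{(t+S_m)^2}=\rho^2\,\frac{(1-y)(1+3y)}{(1+y)^2}\le\frac92(1-y)_+ .
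\]
By Lemma~\ref{lem:total}(a),
\begin{equation}\label{eq:reg}
\EE\rho^2\le4\,\EE\frac{N^2}{(t+S_m)^2}+9\tau_m(x).
\end{equation}
We expand $N^2$ and bound the diagonal and off-diagonal terms separately.

For fixed $r\ge0$, Lemma~\ref{lem:total}(b) gives
\[
m\,\EE\frac r{(r+t+S_{m-1})^2}
\le m\min\big\{\EE(t+S_{m-1})^{-1},\ r\,\EE(t+S_{m-1})^{-2}\big\}
\le8\min\{1,r/m\}.
\]
Conditioning on $Z_1$ and taking $r=g_1$, we find that the diagonal terms contribute
\[
m\,\EE\frac{g_1^2h_1^2}{(t+S_m)^2}\le8v_m(x).
\]

For the off-diagonal terms, use $r^{-2}=\int_0^\infty\lambda e^{-\lambda r}\,d\lambda$. Fubini's theorem applies because $t>0$ and $\EE|g_1h_1|\le2$. By independence,
\[
\EE\frac{g_1h_1g_2h_2}{(t+S_m)^2}
=\int_0^\infty\lambda\,\EE\big[e^{-\lambda(t+S_{m-2})}\big]\big(\EE[g_1h_1e^{-\lambda g_1}]\big)^2d\lambda .
\]
Using $\EE[g_1h_1]=0$, and then Cauchy--Schwarz with $\EE g_1=1$, we get
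\[
\big(\EE[g_1h_1e^{-\lambda g_1}]\big)^2
=\big(\EE[g_1h_1(1-e^{-\lambda g_1})]\big)^2
\le\EE\big[g_1h_1^2\min\{1,\lambda g_1\}\big]
\le(1+\lambda m)v_m(x).
\]
By Lemma~\ref{lem:total}(b), the off-diagonal terms therefore contribute at most
\[
m(m-1)v_m(x)\Big(\EE(t+S_{m-2})^{-2}+2m\,\EE(t+S_{m-2})^{-3}\Big)\le(8+96)v_m(x).
\]
Substituting in \eqref{eq:reg} gives $\EE\rho^2\le448v_m(x)+9\tau_m(x)$. Integrating over $x$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $F=w^\top\pi$. The bound in expectation follows from Lemmas~\ref{lem:basic} and~\ref{lem:snis} and the triangle inequality in $L^2$.

From now on, $g_i$ denotes the function $g(\cdot,Z_i)$, and $g_i'$ denotes $g(\cdot,Z_i')$. For the second bound, set $n=m/16$ and
\[
\psi_i=\frac{g_i}{\max\{S,n\}},\qquad \bar F=\sum_ib(Z_i)\psi_i,\qquad U=(1-S/n)_+ .
\]
Then $\bar F=(1-U)F$, so $|F-\bar F|\le U$. Let $R_1=\|\bar F-\mu\|$ and $R_2=\|U\|$. We have $\|F-\mu\|\le R_1+R_2$ and $R_1\le\|F-\mu\|+R_2$. Lemma~\ref{lem:total}(c) gives $\EE R_2^2\le2\tau_{m/2}+3/m$. Together with Lemma~\ref{lem:snis} and $\tau_m\le\tau_{m/2}$, this yields
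\begin{equation}\label{eq:means}
\EE R_1+\EE R_2\le C\sqrt{v_m+\tau_{m/2}+1/m}.
\end{equation}

We next bound $V_+(R_1)$. Let $\bar F^{-i}$ be defined like $\bar F$, with landmark $i$ deleted and the same $n$. Then $|\bar F^{-i}|\le1$ and
\[
\bar F-\bar F^{-i}=b(Z_i)\psi_i-\bar F^{-i}\,\frac{\max\{S,n\}-\max\{S-g_i,n\}}{\max\{S,n\}} .
\]
Thus $|\bar F-\bar F^{-i}|\le2\psi_i$. The same identity after resampling gives $|\bar F^{(i)}-\bar F^{-i}|\le2g_i'/n$. Let $u=(\bar F-\mu)/R_1$, or $u=0$ if $R_1=0$. This function does not depend on $Z_i'$, and
\[
R_1-R_1^{(i)}\le\ip u{\bar F-\bar F^{(i)}}\le2\ip{|u|}{\psi_i}+\frac2n\ip{|u|}{g_i'} .
\]
Since $\ip1{\psi_i}\le1/n$ and $\sum_i\psi_i\le1$, Cauchy--Schwarz gives
\[
\sum_i\ip{|u|}{\psi_i}^2\le\sum_i\ip1{\psi_i}\ip{u^2}{\psi_i}\le1/n .
\]
Applying \eqref{eq:contract} to the other term, we obtain $V_+(R_1)\le8/n+8m/n^2\le C/m$.

For $R_2$, note that $U-U^{(i)}\le g_i'/n$ pointwise. Take $u=U/R_2\ge0$, or $u=0$ if $R_2=0$. Then $R_2-R_2^{(i)}\le\ip u{g_i'}/n$, so $V_+(R_2)\le m/n^2\le C/m$.

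By (F1), with probability at least $1-\delta$, neither $R_1$ nor $R_2$ exceeds its mean by more than $C\sqrt{\log(2/\delta)/m}$. The theorem follows from \eqref{eq:means} and Lemma~\ref{lem:basic}. \qed

\subsection{Proof of Theorem~\ref{thm:raw}}

The functions $\xi_i=b(Z_i)g_i$ are i.i.d.\ elements of $L^2(p_X)$ with mean $\mu$, and $\EE\|\xi_i-\mu\|^2\le V$ by the law of total variance. Let $R$ be the distance from $a$ to the compact convex set $\{\frac1m\sum_i\beta_i\xi_i:\beta\in[0,1]^m\}$. Taking $\beta=0$ shows that $R\le1$. Taking all $\beta_i=1$ shows that
\[
\EE R^2\le\|a-\mu\|^2+V/m\le\veps_Z+V/m .
\]
The dual formula for the distance to a convex set is
\[
R=\max_{\|u\|\le1}\Big(\ip ua-\frac1m\sum_i\ip u{\xi_i}_+\Big).
\]
Using a maximizer $u$ as a candidate in the formula for $R^{(i)}$ gives $R-R^{(i)}\le|\ip u{g_i'}|/m$. So $V_+(R)\le1/m$ by \eqref{eq:contract}. Now apply (F1) and Lemma~\ref{lem:basic}(a), with $w_i=\beta_ib(Z_i)/m$ for a minimizing $\beta$. \qed

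\subsection{Proof of Theorem~\ref{thm:lower}}

Choose an integer $N\ge8m$ such that $2N/\gamma$ is an integer for each $\gamma$ in the support of $\nu$. Draw $\Gamma_0\sim\nu$, then a uniformly random set $A\subseteq\{1,\dots,N\}$ of size $2N/\Gamma_0$, and then a uniform element $U\in A$. Independently, draw three uniform signs $H,\zeta,\zeta'$. Set
\[
X=(H,A,\zeta),\qquad Z=(H,U,\zeta'),\qquad Y=H/3+\sqrt{e_Z}\,\zeta+\sqrt{e_X}\,\zeta' .
\]
Then $|Y|\le1$, $\veps_X=e_X$ and $\veps_Z=e_Z$. The law of $Z$ is uniform on $4N$ points, and
\[
g\big((h,A,\zeta),(h',u,\zeta')\big)=\frac{2N}{|A|}\,\ind\{h=h',\ u\in A\}.
\]
In particular, $\Gamma=\Gamma_0$. Fix any $m$ landmarks. The scores depend on $X$ only through $(H,A)$, so every landmark predictor satisfies
\[
\Err(F)=e_X+e_Z+\EE[(F(X)-H/3)^2].
\]
For a given sign $h$, let $u_1,\dots,u_k$ be the distinct second coordinates of the landmarks with first coordinate $h$. Here $k\le m$.

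For (a), condition on $H=h$ and $\Gamma_0=\gamma$. All scores vanish with probability
\[
\prod_{j=0}^{k-1}\Big(1-\frac{2N/\gamma}{N-j}\Big)\ge\Big(1-\frac{16}{7\gamma}\Big)^m\ge(1-1/\gamma)^{3m}.
\]
The last step uses $(1-y)^3\le1-16y/7$ on $[0,1/4]$, which follows from convexity by checking the endpoints. Thus, given either sign, all scores vanish with probability at least $\tau_{3m}$. On that event $F$ takes a single value $c$. Therefore
\[
\EE[(F(X)-H/3)^2]\ge\tau_{3m}\,\frac{(c-1/3)^2+(c+1/3)^2}2\ge\frac{\tau_{3m}}9 .
\]

For (b), let $c$ be the intercept of $F$. Given $H=h$, the predictor has the form $c+\sum_{j\le k}\beta_j\ind\{u_j\in A\}$. If $k=0$, its conditional error is $(h/3-c)^2$. If $k\ge1$, exchangeability and convexity show that the error is minimized with all $\beta_j$ equal. The minimum is $(h/3-c)^2\var(B)/\EE B^2$, where $B=|A\cap\{u_1,\dots,u_k\}|$ is hypergeometric. We have
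\[
\EE B=\frac{2k}G,\qquad
\var(B)=\Big(1-\frac2G\Big)\frac{N-k}{N-1}\,\EE B\ge\frac7{16}\EE B .
\]
Hence $\var(B)/\EE B^2\ge(1+32k/(7G))^{-1}\ge G/(G+5m)$. Finally, the average of $(h/3-c)^2$ over the two signs is at least $1/9$. \qed

\subsection{Proof of Lemma~\ref{lem:code}}

Let $\mathcal B=\{x:M(x)\not\succeq I/2\}$, and let $d_i=\ip{g_i}{(b(Z_i)-a)^2}$. The $d_i$ are i.i.d.\ and nonnegative, with mean $\Delta$. For any $\theta$ with $\theta_1=1$, take $w_i=b(Z_i)\,\theta^\top s_i$. For $x\notin\mathcal B$, identity \eqref{eq:unity} and Cauchy--Schwarz give
\begin{align*}
\big(w^\top\varphi^{\rm code}(x)-a(x)\big)^2
&=\Big(\sum_i(\theta^\top s_i)(b(Z_i)-a(x))\varphi_i^{\rm code}(x)\Big)^2\\
&\le e_1^\top M(x)^{-1}e_1\cdot\frac1m\sum_ig_i(x)(\theta^\top s_i)^2(b(Z_i)-a(x))^2 .
\end{align*}
The first factor is at most $2$. On $\mathcal B$ the squared error is $a(x)^2\le1$. Integrating, we get
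\begin{equation}\label{eq:code}
\|w^\top\varphi^{\rm code}-a\|^2\le\frac2m\sum_id_i(\theta^\top s_i)^2+p_X(\mathcal B).
\end{equation}

\paragraph{The mass of $\mathcal B$.}
Fix $x$ and a unit vector $u\in\RR^{18k}$. The variables $W_i=g_i(x)(u^\top s_i)^2$ have mean one, and for $j\ge2$,
\[
\EE W_i^j\le G^{j-1}(2j-1)!!\le\frac{j!}2(4G)(2G)^{j-2}.
\]
By (F3), $|u^\top(M(x)-I)u|>1/4$ with probability at most $2e^{-m/(144G)}$. The unit sphere has a $1/4$-net with at most $9^{18k}$ points. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Consequently,
\[
\EE\,p_X(\mathcal B)\le2\cdot9^{18k}e^{-m/(144G)}\le\eta e^{-k}.
\]
By Markov's inequality, $p_X(\mathcal B)\le\eta$ except with probability $e^{-k}$.

\paragraph{The choice of $\theta$.}
If $\Delta=0$, take $\theta=e_1$. Otherwise, put $T=m\Delta/k$ and $J=\{i:d_i>T\}$. The size of $J$ is binomial with mean at most $k$, so
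\[
\Pr(|J|>3k)\le e^{-3k}e^{(e-1)k}\le e^{-k}.
\]
Condition on landmarks with $|J|\le3k$. Let $\Pi$ project onto the orthogonal complement of $\{s_i:i\in J\}$, and set $\theta=\Pi e_1/\|\Pi e_1\|_2^2$. This is almost surely well defined. It has $\theta_1=1$ and $\theta^\top s_i=0$ for $i\in J$.

By rotation invariance, $1-\|\Pi e_1\|_2^2$ is distributed as the sum of $|J|$ squared coordinates of a uniform unit vector in $\RR^{18k}$. With independent chi-squared variables, this gives
\[
\Pr(\|\theta\|_2^2>2)\le\Pr(\chi^2_{3k}>\chi^2_{15k})
\le\EE e^{(\chi^2_{3k}-\chi^2_{15k})/4}=2^{3k/2}(3/2)^{-15k/2}\le e^{-k}.
\]

Given the landmarks and $(s_i)_{i\in J}$, the variables $\gamma_i=\theta^\top s_i/\|\theta\|_2$ for $i\notin J$ are independent standard Gaussians. Let $Q=\sum_{i\notin J}d_i\gamma_i^2$. We average first over these Gaussians and then over the landmarks. Since $(1-y)^{-1/2}\le1+y$ on $[0,1/2]$,
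\[
\EE\big[e^{Q/(4T)}\ind\{|J|\le3k\}\big]
\le\EE\prod_{i\notin J}\Big(1-\frac{d_i}{2T}\Big)^{-1/2}
\le\EE\prod_{i=1}^m\Big(1+\frac{d_i}{2T}\Big)\le e^{k/2}.
\]
Thus $\Pr(|J|\le3k,\ Q>6m\Delta)\le e^{k/2-3k/2}=e^{-k}$.

The four exceptional events have total probability at most $4e^{-k}\le\delta$. Outside them, the right side of \eqref{eq:code} is at most $\frac2m\|\theta\|_2^2Q+\eta\le24\Delta+\eta$. Lemma~\ref{lem:basic} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:count}}

If $\eta<1/G$, the upper bound follows from Lemma~\ref{lem:code}, because $\veps_X+24\veps_\mu\le50(\veps_X+\veps_Z)$. If $\eta\ge1/G$, we use Theorem~\ref{thm:main}. With probability at least $1-\delta$,
\[
\Err(w^\top\pi)\le\veps_X+2\veps_Z+C\Big(\frac Gm\veps_\mu+e^{-m/(2G)}+\frac{\log(2/\delta)}m\Big).
\]
So a sufficiently large constant multiple of $G\log(1/\eta)+\log(1/\delta)/\eta$ landmarks suffices.

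For the lower bound, suppose $m$ landmarks suffice. Apply Theorem~\ref{thm:lower}(a) with $e_X=e_Z=0$ and with $\nu$ the point mass at $\lfloor G\rfloor$. That bound holds for all landmarks and all values of the seed, so $(1-1/\lfloor G\rfloor)^{3m}\le9\eta\le\sqrt\eta$. This gives $m=\Omega(G\log(1/\eta))$.

Next, let $p=\max\{\eta,1/G\}\le1/4$. Let $X=Z=Y$ take the values $-1,0,1$ with probabilities $p,1-2p,p$. Then $g\le G$ and $\veps_X=\veps_Z=0$. With probability $(1-2p)^m\ge e^{-4pm}$, every landmark equals $0$. The inputs $-1$ and $1$ then have the same scores, so every landmark predictor has error at least $2p>\eta$. It follows that
\[
m\ge\frac{\log(1/\delta)}{4p}=\frac14\min\{G,1/\eta\}\log(1/\delta).
\]
The larger of the two lower bounds is at least half their sum. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

Define $P\colon L^2(p_X)\to L^2(p_Z)$ by $(Pu)(z)=\EE[u(X)\mid Z=z]$, and let
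\[
\mathcal E(u):=\EE\big[(u(X)-(Pu)(Z))^2\big]=\ip u{(I-P^*P)u}.
\]
The operator $P^*P$ has trace $\EE\Gamma\le G$. So the span $\mathcal V$ of its eigenfunctions with eigenvalues above $1/2$ has dimension at most $2G$.

Let $k$ be the number of blocks. For block $j$, define a linear residual map on $\mathcal V$ by
\[
R_ju:=u-\sum_{i\in\text{block }j}(Pu)(Z_i)\,\varphi_i^{\rm block}.
\]
If the total score of the block at $x$ is at least $n/2$, then Jensen's inequality gives
\[
(R_ju)(x)^2\le\frac2n\sum_{i\in\text{block }j}g_i(x)\big(u(x)-(Pu)(Z_i)\big)^2 .
\]
Otherwise $(R_ju)(x)=u(x)$. By (F2) applied to $g_i(x)/G$, this second case has probability at most $e^{-n/(8G)}\le\eta/8$. Hence
\[
\EE\|R_ju\|^2\le Q(u):=2\mathcal E(u)+\frac\eta8\|u\|^2 .
\]

Give $\mathcal V$ the inner product $(\cdot,\cdot)_Q$ whose squared norm is $Q$. Define positive semidefinite operators $A_j$ on this space by $(u,A_ju)_Q=\|R_ju\|^2$. They are independent and satisfy $\EE A_j\preceq I$. Put $B_j=(I+A_j)^{-1}$. Then $0\preceq B_j\preceq I$, and the scalar inequality $1/(1+y)\ge(3-y)/4$ gives $\EE B_j\succeq I/2$. By (F2),
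\[
B:=\sum_{j=1}^kB_j\succeq\frac k4I
\]
with probability at least $1-2Ge^{-k/16}\ge1-\delta$. This event does not involve the label. Assume that it holds.

Given $u\in\mathcal V$, set $u_j=B_jB^{-1}u$, so that $\sum_ju_j=u$. The function $F_u=\sum_j(u_j-R_ju_j)$ is linear in $\varphi^{\rm block}$. Since $B_jA_jB_j\preceq B_j$,
\[
\|u-F_u\|^2\le k\sum_j(u_j,A_ju_j)_Q\le k\,(u,B^{-1}u)_Q\le4Q(u).
\]

Now take any square-integrable label. Write $a=u+u'$, where $u$ is the $L^2(p_X)$ projection of $a$ onto $\mathcal V$. By the definition of $\mathcal V$, we have $\mathcal E(a)=\mathcal E(u)+\mathcal E(u')$ and $\|u'\|^2\le2\mathcal E(u')$. Therefore
\[
\|a-F_u\|^2\le8Q(u)+2\|u'\|^2\le16\,\mathcal E(a)+\eta\|a\|^2 .
\]
Finally, $\|a\|^2\le\EE[Y^2]$, and $\mathcal E(a)\le\Delta$ because $(Pa)(Z)$ is the best predictor of $a(X)$ from $Z$. Apply Lemma~\ref{lem:basic}. \qed

\subsection{Proof of Theorem~\ref{thm:error}}

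Fix $(x,z)$, abbreviate $g=g(x,z)$ and $\hat g=\hat g(x,z)$, and let $\ell(y)=g\log(1+1/y)+\log(1+y)$. The loss $L(f)$ is half the mean of $\ell(e^f)$ under $p_X\otimes p_Z$. Since $\ell'(y)=(1-g/y)/(1+y)$ and $g\le G$, clipping at $G$ does not increase $\ell$. Moreover, $1-g/y$ has the same sign as $1-\sqrt{g/y}$ and is at least as large in absolute value. So, in either order of $g$ and $\hat g$,
\[
\ell(\hat g)-\ell(g)\ge\frac1{1+G}\int_g^{\hat g}\big(1-\sqrt{g/y}\big)\,dy=\frac{(\sqrt{\hat g}-\sqrt g)^2}{1+G}.
\]
Let $D(x)=\EE\big[(\hat g(x,\tilde Z)^{1/2}-g(x,\tilde Z)^{1/2})^2\big]$ and $\bar D=\EE D(X)$. We have shown that $\bar D\le2(1+G)\veps_{\rm opt}$.

Write $\hat S(x)=\sum_i\hat g(x,Z_i)$. If $D(x)\le1/4$, the triangle inequality in $L^2(p_Z)$ gives $\EE\hat g(x,\tilde Z)\ge1/4$. In that case (F2) gives $\Pr(\hat S(x)<m/8)\le e^{-m/(32G)}$. By Markov's inequality for $D(X)$,
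\[
\Pr\big(\hat S(X)<m/8\big)\le4\bar D+e^{-m/(32G)}.
\]
The squared error $(w^\top\hat\pi(x)-a(x))^2$ is always at most $4$. When $\hat S(x)\ge m/8$, Jensen's inequality bounds it by $\frac8m\sum_i\hat g(x,Z_i)(b(Z_i)-a(x))^2$. Using $\hat g\le2g+2(\sqrt{\hat g}-\sqrt g)^2$ and $|b-a|\le2$, we conclude that
\[
\EE\|w^\top\hat\pi-a\|^2\le8(2\Delta+8\bar D)+4\big(4\bar D+e^{-m/(32G)}\big)
=16\Delta+80\bar D+4e^{-m/(32G)}.
\]
The theorem follows from Lemma~\ref{lem:basic} and the bound on $\bar D$. \qed

\end{document}
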